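# Chubanov's Basic Procedure with Roos's cuts: a counterexample and a short repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2014 preprint of Roos states that Chubanov's Basic Procedure, equipped with a sharper cut, stops within $(n-1)(4n-3)$ iterations. We show that this statement is false. Its conclusion becomes true, with a proof of a few lines, if the procedure starts at the all-one vector and its update is changed. Then $2n-2$ iterations and $O(n^3)$ arithmetic operations suffice. For the unchanged procedure we give a short proof of a cubic iteration bound, whose order cannot be improved.

**Keywords:** linear homogeneous systems, Chubanov's method, iteration bound

**Contents**

1. Introduction
2. Preliminaries
3. The modified Basic Procedure
4. The original Basic Procedure
5. Counterexamples
6. Concluding remarks

## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $m$, with $1\le m<n$. Chubanov's method [2] decides whether the system

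$$Ax=0,\quad x>0 \tag{1}$$

is solvable. Its inner loop is called the Basic Procedure (BP). The BP either settles (1) or finds a *cut*, that is, an index $k$ such that $x_k\le\frac12$ for every solution in the unit cube. Chubanov's BP needs at most $4n^3$ iterations.

Roos [10] introduced a sharper cut. His main theorem [10, Theorem 4.4] asserts that with this cut the BP needs at most $(n-1)(4n-3)$ iterations. This would give $O(n^3)$ time if each iteration uses a bounded number of columns of the projection matrix.

**That theorem is false as stated, so we cannot prove it.** Roos's later paper [11] announces only a gain of a factor 5 over Chubanov's bound, but we know of no earlier counterexample. We prove three things in its place:

- With the same stopping test, a different update and the all-one starting vector, $2n-2$ iterations suffice. The bound $(n-1)(4n-3)$ holds even if every column operation is counted as an iteration, so the time is $O(n^3)$ (Theorem 3.2).
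- The unchanged BP needs fewer than $\frac{16}{27}n^3+n$ iterations, for all starting vectors and all permitted choices. For $n\le4$ it satisfies Roos's bound (Theorem 4.3).
- From a suitable starting vector the unchanged BP violates every quadratic bound, however its choices are made (Theorem 5.2). From the uniform starting vector, always choosing a smallest entry, it can need order $n^3$ iterations (Theorem 5.3).

The new update is assembled from known ideas. Without its momentum term it is the procedure of Ho and Kashyap [5]. Dadush, Végh and Zambelli [3] also increase a vector, starting from the all-one vector, until its projection is positive. The momentum step is Nesterov's [7], with coefficient 1. Lemma 3.1 is an instance of the familiar energy estimate for such steps (see, e.g., [1]), which we prove directly.

Accelerated BPs have been studied before. The smooth perceptron scheme of Peña and Soheili [9] needs $O(n^{3/2})$ matrix-vector products, and [12] combines Roos's cut with the Mirror-Prox method. The procedure below needs $O(n)$ such products and uses neither smoothing nor step sizes.

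Section 2 fixes the notation. The repaired theorem is proved in Section 3. Sections 4 and 5 give upper and lower bounds for the unchanged BP, and Section 6 contains some final comments.

## 2 Preliminaries

We write $e$ for an all-one vector and $e_k$ for the $k$-th unit vector. Maxima of vectors are taken entrywise, and $a^+=\max(a,0)$, $a^-=\max(-a,0)$. A tilde marks the value of a quantity after an iteration. Arithmetic is exact.

Let $P$ be the orthogonal projection onto the null space of $A$, and let $Q=I-P$. With a nonzero vector $y\ge0$ we associate

$$z=Py,\qquad v=Qy,\qquad \operatorname{bound}(y)=\min_{k:\,v_k\ne0}\ \sum_{i=1}^n\left[\frac{-v_i}{v_k}\right]^+, \tag{2}$$

where an empty minimum is $\infty$. The sum in (2) equals $e^Tv^-/v_k$ if $v_k>0$, and $e^Tv^+/|v_k|$ if $v_k<0$.

These sums are Roos's cuts. Indeed, let $Ax=0$ and $0\le x\le e$. Then $v^Tx=0$, so for $v_k>0$ we get
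$$v_kx_k\le x^Tv^+=x^Tv^-\le e^Tv^-.$$
The case $v_k<0$ is symmetric.

We call $y$ *primal feasible* if $z>0$, in which case $z$ solves (1). We call $y$ *cutting* if $\operatorname{bound}(y)\le\frac12$. The case $z=0$, which certifies infeasibility, needs no separate stopping test, since then $\operatorname{bound}(y)=0$.

A nonempty index set $K$ is *admissible* if $\sum_{k\in K}z_k\le0$. We put $e_K=\frac1{|K|}\sum_{k\in K}e_k$ and $p_K=Pe_K$. The BP of [10] takes any $y\ge0$ with $e^Ty=1$ as input and proceeds as follows.

> **Algorithm 1: Original Basic Procedure**
>
> **while** $y$ is neither primal feasible nor cutting **do**
>
> 1. choose an admissible set $K$
> 2. $\alpha= p_K^T(p_K-z)/\|z-p_K\|^2$
> 3. $y=\alpha y+(1-\alpha)e_K$

This $\alpha$ minimizes $\|\alpha z+(1-\alpha)p_K\|$. It lies in $[0,1]$, because $z^Tp_K=z^Te_K\le0$.

## 3 The modified Basic Procedure

We keep the stopping test, but let $y$ move by an increment $d$ that never decreases.

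> **Algorithm 2: Modified Basic Procedure**
>
> **initialize** $y=d=e$
>
> **while** $y$ is neither primal feasible nor cutting **do**
>
> 1. $d=d+[Q(y+d)]^-$
> 2. $y=y+d$

Every entry of $y$ grows by at least 1 per iteration. The negative part of $v$, however, stays bounded.

**Lemma 3.1** *Let $w=Qd$. Throughout Algorithm 2 one has $\|w\|^2+\|v^-\|^2\le n$.*

**Proof:** Initially $w=Qe$ and $v=e-Pe\ge-Pe$, so the left-hand side is at most $\|Qe\|^2+\|Pe\|^2=n$.

In an iteration, put $c=w+[v+w]^-=\max(w,-v)$. Then $\tilde w=Qc$, and $\tilde v=(v+c)-Pc\ge-Pc$. Hence

$$\|\tilde w\|^2+\|\tilde v^-\|^2\le\|Qc\|^2+\|Pc\|^2=\|c\|^2\le\|w\|^2+\|v^-\|^2.$$

The last inequality holds entry by entry, since $w\le c\le\max(w,v^-)$. $\square$

By a *column operation* we mean adding a multiple of one column of $P$ to a vector. It takes $O(n)$ time, as does an iteration of Algorithm 1 with $|K|=1$.

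**Theorem 3.2** *Algorithm 2 stops after at most $2n-2$ iterations. Given $P$, it needs at most $(n-1)(4n-3)$ column operations, and $O(n^3)$ arithmetic operations in all.*

**Proof:** After $2n-2$ iterations we have $y\ge(2n-1)e$. If $y$ is not primal feasible, then $z_k\le0$ for some $k$, and so $v_k\ge y_k\ge2n-1$. In particular $v$ has at most $n-1$ negative entries. Lemma 3.1 and the Cauchy–Schwarz inequality give

$$e^Tv^-\le\sqrt{(n-1)n}<n-\tfrac12\le\tfrac12v_k.$$

Thus $y$ is cutting.

Computing $Qe$ takes $n$ column operations. Afterwards we use $\tilde w=w+s-Ps$ and $\tilde v=v+\tilde w$, where $s=[v+w]^-$. The vector $s$ has at most $n-1$ nonzero entries, because $y+d>0$ and $(y+d)^T(v+w)=\|v+w\|^2\ge0$. So the number of column operations is at most
$$n+2(n-1)^2\le(n-1)(4n-3).$$
The remaining work, including the stopping test, is $O(n)$ per iteration. $\square$

## 4 The original Basic Procedure

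The analysis of Algorithm 1 rests on a lower bound for $\|z\|$ at vectors that are not cutting. Define

$$B_n=\max_{1\le j\le n-1}\left(j+4j^2(n-j)\right)<\tfrac{16}{27}n^3+n, \tag{3}$$

where $j$ runs over the integers. We obtain the lower bound from a single test vector, as in the classical margin argument for the perceptron [8].

**Lemma 4.1** *If $y\ge0$, $e^Ty=1$ and $y$ is not cutting, then $\|z\|^2>1/B_n$.*

**Proof:** It suffices to find $x\ge e$ with $x^Tv=0$ and $\|x\|^2<B_n$, because then
$$1\le x^Ty=x^Tz\le\|x\|\,\|z\|.$$

If $v=0$ we take $x=e$. Otherwise $v$ has entries of both signs, as $y$ is not cutting. Both (2) and the conditions on $x$ are unchanged when $v$ is replaced by $-v$. So we may assume that $\lambda:=e^Tv^+/e^Tv^-\ge1$.

Let $v$ have $j$ positive entries. From $e^Tv^+\le j\max_i v_i$ and $e^Tv^->\frac12\max_i v_i$ we get $\lambda<2j$. Take $x_i=1$ if $v_i>0$, and $x_i=\lambda$ otherwise. Then $x\ge e$, $x^Tv=0$ and $\|x\|^2<j+4j^2(n-j)$. $\square$

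**Example 4.2** Let $A$ be a single row, with $j$ entries $2q$ followed by $q=n-j$ entries $-1$. Let $y$ have $j$ entries $1/j$ followed by zeros. Then $v$ is a positive multiple of $A^T$, so $\operatorname{bound}(y)=\frac12$. Moreover,

$$\|z\|^2=\frac1j-\frac{4q^2}{4q^2j+q}=\frac1{j+4j^2q}.$$

Decreasing the entries $2q$ slightly makes $y$ noncutting. Hence the constant in Lemma 4.1 is best possible.

This example locates the error in [10]. Lemma 4.3 of that paper claims that $\operatorname{bound}(y)\ge\frac12$ implies $1/\|z\|^2\le(n-1)(4n-3)$. That is only the term $j=n-1$ in (3), for which $v$ has a single negative entry. For $A=(4,4,4,-1,-1)$ we get $1/\|z\|^2=75$, whereas the claimed bound is $68$.

**Theorem 4.3** *For every starting vector and every choice of admissible sets, Algorithm 1 stops after fewer than $B_n$ iterations.*

**Proof:** We use the standard estimate for von Neumann's algorithm [4, 2]. By the choice of $\alpha$, and since $z^Tp_K\le0$ and $\|p_K\|\le1$,

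$$\|\tilde z\|^2\le\left\|\frac{z+\|z\|^2p_K}{1+\|z\|^2}\right\|^2\le\frac{\|z\|^2}{1+\|z\|^2}.$$

Initially $\|z\|\le\|y\|\le1$. By induction, $\|z\|^2\le1/i$ at the start of the $i$-th iteration. Lemma 4.1 then gives $i<B_n$. $\square$

For $n=2,3,4$ we have $B_n=5,18,39$, which equals $(n-1)(4n-3)$. For all $n\ge2$ we have $B_n<\frac45n^3$, so Theorem 4.3 also yields the factor 5 announced in [11].

## 5 Counterexamples

Example 4.2 refutes the proof of [10, Theorem 4.4]. We now refute the theorem itself.

The stopping test and the admissible sets do not change when $y$ is multiplied by a positive number. We therefore drop the normalization of $y$ and put
$$\sigma=e^Ty,\qquad h=\|z\|^2/\sigma.$$

**Lemma 5.1** *Let an iteration of Algorithm 1 use $K=\{k\}$, where $P_{kk}>0$. Up to a positive factor, its result is $\tilde y=y+\gamma e_k$, and*

$$\gamma=\frac{h-z_k}{P_{kk}-z_k/\sigma}>0,\qquad \tilde z_k=\tilde h=h+\frac{\gamma z_k}{\sigma}\le h. \tag{4}$$

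**Proof:** Applying the update to $y/\sigma$ gives $\gamma=\sigma(1-\alpha)/\alpha$. Since $\|Pe_k\|^2=P_{kk}$ and $z^TPe_k=z_k\le0$, this is the stated value. It follows that $\tilde z_k=z_k+\gamma P_{kk}=h+\gamma z_k/\sigma$. Finally,

$$\|\tilde z\|^2=\|z\|^2+\gamma(z_k+\tilde z_k)=(\sigma+\gamma)\tilde z_k, \tag{5}$$

so $\tilde h=\tilde z_k$. $\square$

In the first example the algorithm never has a choice. It cycles through $r$ entries of $z$ that stay almost equally spaced.

**Theorem 5.2** *Fix an integer $r\ge3$. For every sufficiently large integer $q$ there are an integer matrix $A$ with $n=r+2q$ columns and a starting vector on which Algorithm 1 performs at least $rq^2=\frac r4(n-r)^2$ iterations, however the admissible sets are chosen.*

**Proof:** We split vectors into blocks of lengths $r,q,q$. The constants in the $O$-terms depend on $r$ only.

*The instance.* Put $H=4r-5$, $\theta=2r-3$, and
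$$f=(e;\,0;\,0),\qquad g=(\theta e;\ He;\ qHe).$$
Choose an integer matrix $A$ of full row rank whose null space is spanned by $g$ and the vectors $e_i-e_j$ with $i,j\le r$. Then $\|g\|^2\ge q^3$ and

$$Pe_k=e_k-\frac fr+\frac{\theta g}{\|g\|^2},\qquad k\le r. \tag{6}$$

With $\beta=q^2H-r\theta/(qH)$, define
$$z^0=(-1,3,7,\dots,H;\ He;\ qHe),\qquad v^0=(e;\ \beta e;\ -qHe).$$
The first block of $z^0$ has mean $\theta$, so $z^0$ lies in the null space. The choice of $\beta$ makes $v^0$ orthogonal to that space. We start from
$$y^0=z^0+v^0=(0,4,\dots,4r-4;\ (\beta+H)e;\ 0)\ge0.$$
For large $q$ we have $\sigma\ge q^3$, and $\sigma$ only increases. Since $h=y^Tz/\sigma$ is the $y$-weighted mean of $z$, initially $h=H+O(q^{-3})$.

*The steps are forced.* Let $s_1\le\dots\le s_r$ be the entries in the first block of $z$. We call the numbers $s_{j+1}-s_j$ the gaps, and put
$$\delta=\max\Big(|s_r-H|,\ \max_{j<r}|s_{j+1}-s_j-4|\Big).$$
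Initially $\delta=0$ and $h=s_r+O(q^{-3})$.

Suppose that all steps so far used singletons in the first block, that $\delta\le1/(2r)$, and that $h=s_r+O(q^{-3})$. Then $|s_j-(4j-5)|\le\frac12$ for all $j$. By (6), the other two blocks of $z$ have not decreased. So $s_1\in[-\frac32,-\frac12]$, and all other entries of $z$ are at least $\frac52$. Hence $y$ is not primal feasible, and the only admissible set is $\{k\}$ with $z_k=s_1$. From (4) and (6),
$$\gamma=\frac r{r-1}(s_r-s_1)+O(q^{-3}).$$

By (6), the step raises $z_k$ by $\gamma$ relative to the other entries of the first block. It thus becomes the largest of them, and the gap below it is
$$\gamma-(s_r-s_1)=\frac{s_r-s_1}{r-1}+O(q^{-3}).$$
Up to $O(q^{-3})$, this is the mean of the old gaps. All other new gaps are old gaps. Moreover, (4) gives $\tilde s_r=\tilde h=s_r+O(q^{-3})$.

So after the step $h=s_r$ holds exactly, and $\delta$ has grown by at most $O(q^{-3})$. For large $q$, induction shows that our suppositions persist for up to $rq^2$ steps, with $\delta=O(1/q)$ and $\gamma=4r+O(1/q)$.

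*No cut occurs.* After at most $rq^2$ steps, the sum $\Gamma$ of the step lengths $\gamma$ is at most $4r^2q^2+O(q)$. By (6),
$$v=v^0+\Gamma\left(\frac fr-\frac{\theta g}{\|g\|^2}\right).$$
The entries in the first block of $v$ are positive and at most $4rq^2+O(q)$. Those in the second block equal $Hq^2+O(1)$, and those in the third equal $-Hq+O(1)$.

For $v_k>0$, the sum in (2) is therefore at least
$$\frac H{4r}-O(1/q)\ge\frac7{12}-O(1/q).$$
For $v_k<0$ it is of order $q^2$. So $y$ is not cutting when $q$ is large. $\square$

Taking $r=17$ and $q$ large gives more than $4n^2$ iterations, which contradicts [10, Theorem 4.4]. Taking $r>4C$ rules out any bound $Cn^2$.

The second example uses the starting vector and the singleton rule from the experiments in [10]. It shows that Theorem 4.3 has the right order.

**Theorem 5.3** *Let $n=3r$ with $r\ge18$, and let*
$$A=\begin{pmatrix}e^T&0&0\\0&2e^T&-e^T\end{pmatrix},$$
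*with blocks of length $r$. If Algorithm 1 starts at $e/n$ and always takes $K=\{k\}$ with $z_k$ minimal, then it performs at least $r^2(r-1)/324$ iterations.*

**Proof:** We start at $y=e$, so $\sigma=3r$. As long as only the first block of $y$ has changed,
$$z=\left(\xi;\ \tfrac35e;\ \tfrac65e\right),\qquad v=\left(\left(\tfrac\sigma r-2\right)e;\ \tfrac25e;\ -\tfrac15e\right),\qquad e^T\xi=0.$$
Hence $k$ always lies in the first block, and $y$ is never primal feasible. By (2), $y$ is not cutting while $\sigma<r^2/3$. The algorithm stops by Theorem 4.3, so $\sigma$ eventually reaches $r^2/3$.

Put $\rho=P_{kk}=1-1/r$. Since $\rho\gamma=\tilde h-z_k$, equation (5) gives

$$\|\tilde z\|^2-\|z\|^2=\frac{\tilde h^2-z_k^2}{\rho}=2\gamma\tilde h-\rho\gamma^2. \tag{7}$$

Initially $\xi=0$ and $h=\frac35$. A step sets $\xi_k$ to $\tilde h\le\frac35$ and lowers the other entries of $\xi$, so $\xi\le\frac35e$ throughout. If a step increases $\|\xi\|$, then $|z_k|<\frac35$ by (7). As $z_k$ is minimal, this forces $|\xi_i|\le\frac35$ for all $i$, and then $\|\tilde\xi\|^2\le\frac9{25}(r+1/\rho)\le r$. Thus we always have $\|\xi\|^2\le r$, and so $\|z\|^2\le3r$.

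Now consider the $N$ consecutive iterations with $\tilde\sigma>r^2/6$ and $\sigma<r^2/3$. Since $3r\le r^2/6$, their step lengths have a sum $\Gamma\ge r^2/6$. In each of them $\tilde h\le18/r$. Summing (7) over these iterations and using the Cauchy–Schwarz inequality, we obtain

$$\frac{\rho\,\Gamma^2}N\le\rho\sum\gamma^2\le\frac{36\,\Gamma}r+3r\le\frac{54\,\Gamma}r.$$

Therefore $N\ge\rho r\Gamma/54\ge r^2(r-1)/324$. $\square$

## 6 Concluding remarks

The sharper cut alone does not save a factor $n$ in the BP, but together with the update of Algorithm 2 it does.

This restores the application intended in [10]. For an integer matrix $A$ of binary size $L$, Chubanov's Main Algorithm needs $O(nL)$ cuts, and a new projection matrix after each of them [2, 10]. Both the projection matrix and a call of Algorithm 2 cost $O(n^3)$ arithmetic operations. Chubanov's bound $O(n^4L)$ thus follows without averaging over successive calls. This is no speed record for linear programming; see [6] for a much faster randomized method.

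Our counterexamples leave one variant undecided: Algorithm 1 started at $e/n$ with $K=\{k: z_k\le0\}$. We do not know whether it obeys a quadratic iteration bound. We have not tested Algorithm 2 numerically.
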